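\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Discriminating quantum states on a random graph:\\ the quantum Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrimination of exponentially many quantum hypotheses arranged on a network. The $n$ vertices of a known Erd\H{o}s--R\'enyi graph of mean degree $d$ have hidden labels. Each edge carries one copy of a finite-dimensional state determined by the labels at its ends.

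We find the exact recovery threshold for uniform labels $\pm1$ and arbitrary edge states $\sigma\pm\delta$, where the sign records whether the two labels agree. Some measurement has a mean squared overlap with the labels that stays bounded away from zero if and only if $d\theta>1$, where $\theta=\tr\delta\sigma^{-1/2}\delta\sigma^{-1/2}$. For measurements that are separable across the edges, the exact condition is $d\theta_1>1$, where $\theta_1$ is the Bures $\chi^2$-divergence of $\sigma+\delta$ from $\sigma$. If the states do not commute, then $\theta_1<\theta$, and measurements separable across blocks of bounded size also miss the threshold. For distinct nonorthogonal pure states, collective measurements lower the critical degree to its square root, and the transition has infinite order.

Achievability extends to any finite label set under a balance condition, and we also locate the threshold for synchronizing phases encoded in qubits. For a fixed identifiable model with finitely many labels and $1\ll d\ll n$, the multiple quantum Chernoff distance gives the exponent of the fraction of misjudged pairs and the threshold for exact recovery. No computational efficiency is claimed.
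\end{abstract}

\section{Introduction}

Many statistical problems ask which of a list of known states has produced the data. When the data are quantum, the statistician must also choose a measurement, and measuring the pieces of the data together can be better than measuring them separately. The theory aims to find exactly how much data the best measurement needs.

For a fixed number of hypotheses and many independent copies, the answer is known. The error exponent for two states is the quantum Chernoff distance~\cite{ACM,NS}, and Li~\cite{Li} proved that for any finite list it is the smallest pairwise distance. Cheng and Liu~\cite{CL} have since removed the dimension and the number of hypotheses from the prefactor in Li's one-shot bound. Lee and Lami~\cite{LL} found the best universal constant in the reduction to pairs. These results concern identification of the whole hypothesis. In high-dimensional statistics that is often out of reach, because the number of unknowns is proportional to the number of observations. The first question is then whether the unknowns can be estimated better than by chance.

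The standard model for this question is community detection. Each vertex of a graph has a hidden label, and each edge gives noisy information about the two labels at its ends. For two symmetric communities there is a sharp transition at the Kesten--Stigum threshold~\cite{KS}. It was predicted in~\cite{DKMZ} and established by Mossel, Neeman and Sly~\cite{MNS1,MNS2} and by Massouli\'e~\cite{Mas}. When the graph is known and has mean degree $d$, the threshold is the point at which $d$ times the $\chi^2$-information of one edge equals one~\cite{HLM,SLKZ}.

Now let every edge carry a quantum state. One can measure each edge optimally and apply the classical theorem, but this need not be the best strategy. Nor does the classical formula suggest a unique answer, since there is a continuum of quantum $\chi^2$-divergences~\cite{TKRWV}. A further difficulty is that each edge is available only once, while the observables that are useful for different vertices do not commute.

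In this paper we solve the two-label problem for arbitrary edge states. The threshold for unrestricted measurements is given by the $\chi^2$-divergence built from the geometric mean of eigenvalues. The threshold for separable measurements is given by the one built from the arithmetic mean. They differ whenever the states do not commute, and their ratio is unbounded already for qubits. By comparison, measuring copy by copy loses at most a factor of two in the binary Chernoff exponent~\cite{CVMB}. We prove achievability for balanced models with any number of labels. We also show that Li's multiple Chernoff distance governs the error when the degree is large. To our knowledge, these thresholds were not previously known for quantum observations on a sparse random graph.

Several earlier ideas enter the proofs. Sums over long paths come from~\cite{Mas,MNS2}, and our counting of pairs of paths follows Hopkins and Steurer~\cite{HS}. The classical second-moment converse is from~\cite{MNS1,BMNN}, and its version for phases is from~\cite{PWBM}. Bennett, Mor and Smolin~\cite{BMS} found that collective measurements reveal much more than individual ones about the parity of many nonorthogonal qubits. For pure states our problem is dual, in the sense of~\cite{Renes}, to decoding a cycle code, where the condition corresponding to $d\theta=1$ appears in~\cite{DZ}. Restricting a sum to paths with bounded fluctuations is a device used for planted matchings~\cite{DWXY}, which also exhibit a transition of infinite order~\cite{SSZ,DWXY}. The classical results at large degree are in~\cite{AS15,YP,ZZ}. For quantum inference on graphs in other settings, see~\cite{MPRP} on codes over pure-state channels and~\cite{HDK} on quantum encodings of planted cliques.

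Section~\ref{sec:notation} fixes the notation and the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussion} treats the order of the transition and lists open questions.

\section{Notation and preliminaries}\label{sec:notation}

All Hilbert spaces are finite dimensional, logarithms are natural, and inverses are taken on the support. A measurement is a positive operator-valued measure (POVM). For a state $\tau$, put
\[
\langle X,Y\rangle_\tau:=\tr X^\dg\tau^{-1/2}Y\tau^{-1/2},\qquad
V_\tau(O):=\tfrac12\tr\tau(O^\dg O+OO^\dg),
\]
and write $\|Y\|_\tau^2:=\langle Y,Y\rangle_\tau$. This inner product is multiplicative under tensor products. If $\tau$ is invertible, then $\langle\tau,Y\rangle_\tau=\tr Y$.

\paragraph{The model.}
Let $(\cX,p)$ be a probability space of labels, and let $\rho_{ab}$, for $a,b\in\cX$, be states on $\cH$. We assume that $\rho_{ba}=U\rho_{ab}U$ for a Hermitian unitary $U$, so that an edge can be read in either direction. The graph $G$ on $\{1,\ldots,n\}$ contains each edge independently with probability $d/n$. The labels $x_1,\ldots,x_n$ are drawn from $p$, independently of each other and of $G$. The observer knows the model and $G$, and receives one copy of
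\[
\omega_x:=\bigotimes_{\{u,v\}\in G,\ u<v}\rho_{x_u,x_v}.
\]
A measurement, which may depend on $G$, produces an estimate $\hat x\in\cX^n$. For a bounded function $f$ of the labels, set $\omega[f]:=\EE_x f(x)\omega_x$ and $\bar\omega:=\omega[1]$. The \emph{pretty good measurement}~\cite{HW} is
\[
M(dy):=\bar\omega^{-1/2}\omega_y\,\bar\omega^{-1/2}\,p^{\ox n}(dy),
\]
completed arbitrarily outside the support of $\bar\omega$.

We call the model \emph{balanced} if
\begin{equation}\label{eq:balanced}
\rho_{ab}=\sigma+\sum_{i,j=1}^k\xi_i(a)\xi_j(b)\,\delta_{ij}
\end{equation}
for a function $\xi:\cX\to\RR^k$ with $\EE\xi=0$, $\EE\xi\xi^{T}=\id$ and Euclidean norm $|\xi|\le\Xi$. For $r$ labels of positive probability, this just says that $\sum_bp_b\rho_{ab}$ does not depend on $a$. One then takes for $\xi_1,\ldots,\xi_{r-1}$ an orthonormal basis of the functions of mean zero. Balance is the analogue of equal expected degrees in the stochastic block model.

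The matrices $\delta_{ij}$ are Hermitian and traceless, and they satisfy $U\delta_{ij}U=\delta_{ji}$. Also $U\sigma U=\sigma$. We restrict $\cH$ to the support of $\sigma$, and fix an eigenbasis of $\sigma$ with eigenvalues $\lambda_\alpha>0$. The \emph{frequency} of the matrix position $(\alpha,\beta)$ is $\log(\lambda_\alpha/\lambda_\beta)$. Let $W$ bound the absolute frequencies of the nonzero entries of all the $\delta_{ij}$. Define a real symmetric $k^2\times k^2$ matrix $K$, and its operator norm $\theta$, by
\begin{equation}\label{eq:K}
K_{(i,i'),(j,j')}:=\langle\delta_{ij},\delta_{i'j'}\rangle_\sigma,\qquad\theta:=\|K\|.
\end{equation}
The overlap of an estimate is the Hilbert--Schmidt norm
\[
q:=\Big\|\frac1n\sum_{u=1}^n\xi(x_u)\xi(\hat x_u)^T\Big\|_2 .
\]
Let $Q_n$ be the supremum of $\EE q^2$ over all measurements. The expectation is over the graph, the labels and the outcome.

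\paragraph{Two labels.}
In the \emph{two-label model}, $\cX=\{\pm1\}$, the prior is uniform, and an edge carries $\rho_+$ if its labels agree and $\rho_-$ otherwise. Any two states can be written as $\rho_\pm=\sigma\pm\delta$. So the model is balanced, with $\xi(a)=a$, $q=|\frac1n\sum_ux_u\hat x_u|$ and
\begin{equation}\label{eq:theta}
\theta=\tr\delta\sigma^{-1/2}\delta\sigma^{-1/2}
=\sum_{\alpha,\beta}\frac{|\delta_{\alpha\beta}|^2}{\sqrt{\lambda_\alpha\lambda_\beta}}.
\end{equation}
A measurement is \emph{$m$-separable} if the edges can be partitioned into blocks of size at most $m$ so that every POVM element is a sum of tensor products of positive operators on the blocks. The partition may depend on $G$. This class includes all protocols of local operations on the blocks with unlimited classical communication. Let $Q_n^{(m)}$ be the supremum of $\EE q^2$ over it. Define
\begin{equation}\label{eq:thetam}
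\chi_j:=\sum_{\substack{\alpha_1,\ldots,\alpha_j\\ \beta_1,\ldots,\beta_j}}
\frac{2\prod_{i}|\delta_{\alpha_i\beta_i}|^2}{\prod_i\lambda_{\alpha_i}+\prod_i\lambda_{\beta_i}},
\qquad \theta_m:=\max_{1\le j\le m}\chi_j^{1/j}.
\end{equation}
In particular, $\theta_1$ is the Bures $\chi^2$-divergence of $\rho_+$ from $\sigma$.

\paragraph{Known results.}
The multiple Chernoff distance $C$ of states $\tau_1,\ldots,\tau_r$ is given by
\[
e^{-C}:=\max_{a\ne b}\inf_{0<s<1}\tr\tau_a^s\tau_b^{1-s}.
\]
We use the following three results, and only for Theorem~\ref{thm:chernoff}.
\begin{enumerate}
\item[(A)] For two states with fixed positive priors, the optimal error $e_j$ from $j$ copies satisfies $\limsup_j-\frac1j\log e_j\le C$~\cite{NS}.
\item[(B)] For $A_1,\ldots,A_r\ge0$ of dimension $D$ and every $j$, some POVM satisfies
\[
\sum_a\tr A_a^{\ox j}(\id-M_a)\le10r^4(j+1)^{2D}\max_{a\ne b}\inf_{0<s<1}\big(\tr A_a^sA_b^{1-s}\big)^j .
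\]
This is \cite[Theorem~2]{Li}, applied to tensor powers as in \cite[Section~4.4]{Li}.
\item[(C)] The optimal success probability for weighted states $A_a$ is $\min\{\tr X:X\ge A_a\text{ for all }a\}$~\cite{YKL}. Taking tensor products of minimizers shows that it is multiplicative for independent problems.
\end{enumerate}

\section{Results}\label{sec:results}

The main theorem determines both thresholds of the two-label model, including what happens at the critical points.

\begin{theorem}\label{thm:main}
Fix $d>0$ and two states $\rho_+,\rho_-$, and let $n\to\infty$ in the two-label model.
\begin{enumerate}
\item If $d\theta>1$, then $\liminf Q_n>0$, and the pretty good measurement suffices. If $d\theta\le1$, then $Q_n\to0$.
\item If $d\theta_1>1$, then $\liminf Q_n^{(1)}>0$, and it suffices to measure every edge in one fixed basis. For every fixed $m\ge1$, if $d\theta_m\le1$, then $Q_n^{(m)}\to0$.
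\item For every $m$ we have $\theta_1\le\theta_m\le\theta\le\sqrt{\theta_1}$. The equality $\theta_m=\theta$ holds if and only if $\rho_+$ and $\rho_-$ commute. For pure states, $\theta=\sqrt{\theta_1}=(1-\tr\rho_+\rho_-)^{1/2}$.
\end{enumerate}
\end{theorem}

For example, take two pure qubit states at trace distance $1/100$. Separable measurements need mean degree above $10^4$, whereas any mean degree above $100$ suffices for a collective measurement. In general, $\theta$ equals $1-2e$, where $e$ is the error of the pretty good measurement for a single copy of $\rho_\pm$.

Achievability is a special case of the following bound. Its constants do not depend on $\dim\cH$ or on the density of the graph.

\begin{theorem}\label{thm:achieve}
For all $k,\Xi,W$ there is a constant $c_0>0$ with the following property. Let $0<\eps\le1$, and let $n$ be sufficiently large in terms of $k,\Xi,W,\eps$. In every balanced model with these parameters, with $d\le n$ and $d\theta\ge1+\eps$, the pretty good measurement satisfies
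\[
\EE q^2\ge\exp(-c_0/\sqrt\eps).
\]
If $W=0$, it satisfies $\EE q^2\ge\eps^2/c_0$.
\end{theorem}

The states may depend on $n$ here. Taking $d=n$ and Bernoulli distributions for the $\rho_{ab}$ gives the classical stochastic block model, and $d\theta>1$ becomes its Kesten--Stigum condition. With many labels that condition is not necessary, even classically~\cite{BMNN}. It is sharp, however, for the synchronization of phases.

\begin{corollary}\label{cor:phases}
Let the labels be uniform angles, with $\xi(a)=\sqrt2(\cos a,\sin a)$. Give each edge a known, uniformly random orientation. Let an edge from label $a$ to label $b$ carry the qubit state
\[
\varrho(a-b):=\begin{pmatrix}\lambda_0&ze^{-\mathrm i(a-b)}\\ ze^{\mathrm i(a-b)}&\lambda_1\end{pmatrix},
\qquad\lambda_0+\lambda_1=1,\quad0<z\le\sqrt{\lambda_0\lambda_1}.
\]
For fixed parameters, $\liminf Q_n>0$ if $dz^2>\sqrt{\lambda_0\lambda_1}$, and $Q_n\to0$ if $dz^2<\sqrt{\lambda_0\lambda_1}$.
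\end{corollary}

We explain the idea behind Theorem~\ref{thm:achieve} for two labels. A path with $L$ edges carries the signal $\pm\delta^{\ox L}$ about the product of its end labels. The classical estimator multiplies one score for each edge along the path. With Hermitian scores this gives at best $\theta_1^L$. We use instead a sum of products of non-Hermitian frequency components of the score. We keep only those products whose accumulated frequency stays small along the \emph{whole} path. On every subpath, the arithmetic mean in~\eqref{eq:thetam} is then close to the geometric mean in~\eqref{eq:theta} on the exponential scale. This is what controls the covariance of overlapping paths. The restriction costs little, because the frequencies form a symmetric random walk.

Both converse statements of Theorem~\ref{thm:main} come from a one-shot bound on an arbitrary graph. For an edge set $F$, let $\partial F$ be the set of vertices of odd degree in $F$. For a vertex set $S$, write $x_S:=\prod_{u\in S}x_u$.

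\begin{theorem}\label{thm:oneshot}
Consider the two-label model on a fixed finite graph with edge set $E$. For every vertex set $S$ and every measurement with outcome $y\in\{\pm1\}$,
\begin{equation}\label{eq:oneshot}
(\EE\,y\,x_S)^2\le\sum_{F\subseteq E:\ \partial F=S}\theta^{|F|}.
\end{equation}
If the measurement is $m$-separable, then $\theta$ can be replaced by $\theta_m$.
\end{theorem}

At large degree the multiple Chernoff distance takes over. Say that a pair $\{u,v\}$ is \emph{misjudged} if exactly one of $x_u=x_v$ and $\hat x_u=\hat x_v$ holds. Let $P_n^*$ be the smallest expected fraction of misjudged pairs. The next theorem combines Li's bound with the two-stage method of~\cite{AS15,YP}. It does not require balance.

\begin{theorem}\label{thm:chernoff}
Fix a model with $r\ge2$ labels of positive probability. Suppose that the states $\tau_a:=\bigoplus_bp_b\rho_{ab}$ are distinct, and let $C\in(0,\infty]$ be their multiple Chernoff distance. If $d\to\infty$ and $d=o(n)$, then
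\begin{equation}\label{eq:exponent}
-\frac1d\log P_n^*\longrightarrow1-e^{-C}.
\end{equation}
If $d=d_0\log n$ with $d_0>0$ fixed, then the optimal probability of finding the exact partition into label classes tends to one when $d_0(1-e^{-C})>1$, and to zero when $d_0(1-e^{-C})<1$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

After two lemmas, we construct the path observables and prove Theorem~\ref{thm:achieve}. We then prove Theorem~\ref{thm:oneshot} and deduce the thresholds. Theorem~\ref{thm:chernoff} comes last.

\subsection{Technical preliminaries}

The first lemma lets us use a different observable for each pair of vertices. The pretty good measurement competes with all of them at once. This is a standard form of its near-optimality; compare~\cite{BK,MLW}.

\begin{lemma}\label{lem:cs}
Let $\tau$ be a state and $Y$ an operator on its support. For every operator $O$,
\begin{equation}\label{eq:cs}
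|\tr OY|^2\le\|Y\|_\tau^2\,V_\tau(O).
\end{equation}
In particular, $\|Y\|_1\le\|Y\|_\tau$. If $\hat x$ is the outcome of the pretty good measurement and $f$ is bounded and real, then
\begin{equation}\label{eq:pgm}
\EE f(x)f(\hat x)=\|\omega[f]\|_{\bar\omega}^2\ge\frac{|\tr O\,\omega[f]|^2}{V_{\bar\omega}(O)}
\end{equation}
whenever the denominator is nonzero.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\tau$, with eigenvalues $t_\alpha$. By the Cauchy--Schwarz inequality,
\[
|\tr OY|^2\le\|Y\|_\tau^2\sum_{\alpha,\beta}\sqrt{t_\alpha t_\beta}\,|O_{\alpha\beta}|^2 .
\]
Now $\sqrt{t_\alpha t_\beta}\le(t_\alpha+t_\beta)/2$ gives~\eqref{eq:cs}. Maximizing over unitary $O$ gives the trace norm bound. The identity in~\eqref{eq:pgm} follows by inserting the definition of the measurement.
\end{proof}

Consider a path with $m\ge1$ edges and end labels $a,b$ in a balanced model. Let $\rho^{[m]}_{ab}$ be the state of its edges, read along the path and averaged over the interior labels.

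\begin{lemma}\label{lem:pathstate}
With $\delta^{[m]}_{ij}:=\sum_{i_1,\ldots,i_{m-1}}\delta_{ii_1}\ox\delta_{i_1i_2}\ox\cdots\ox\delta_{i_{m-1}j}$, we have
\[
\rho_{ab}^{[m]}=\sigma^{\ox m}+\sum_{i,j}\xi_i(a)\xi_j(b)\,\delta_{ij}^{[m]}\ \le\ (1+\Xi^4)\,\sigma^{\ox m}.
\]
\end{lemma}

\begin{proof}
Expand each edge by~\eqref{eq:balanced}. A term containing both a factor $\sigma$ and a factor $\delta_{ij}$ has an interior vertex with a single factor $\xi$, so it averages to zero. The remaining terms give the equality, since $\EE\xi\xi^T=\id$. Consequently, for independent labels $a',b'$,
\[
\rho^{[m]}_{ab}=\EE\Big[\big(1+(\xi(a)\cdot\xi(a'))(\xi(b)\cdot\xi(b'))\big)\rho^{[m]}_{a'b'}\Big].
\]
The scalar factor is at most $1+\Xi^4$, each $\rho^{[m]}_{a'b'}$ is positive, and their mean is $\sigma^{\ox m}$.
\end{proof}

We will also \emph{absorb the graph into the states}. Give every pair of vertices the state $\frac dn\rho_{ab}\oplus(1-\frac dn)$, where the last summand is one dimensional and marks an absent edge. This is the same experiment, with the same pretty good measurement, on the complete graph. It multiplies $K$ by $d/n$ and leaves $k,\Xi,W$ unchanged.

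\subsection{Construction of the observables}

Assume the hypotheses of Theorem~\ref{thm:achieve} and absorb the graph, so that now $n\theta\ge1+\eps$. Set
\begin{equation}\label{eq:parameters}
h:=\frac\eps2,\qquad R:=1+\Big\lfloor\frac{4\pi kW}{h\sqrt\eps}\Big\rfloor,\qquad
L:=\Big\lceil\frac{\log n}{\log(1+\eps/2)}\Big\rceil .
\end{equation}

\textbf{Step 1}: separating the frequencies. For an operator $Y$ and an integer $t$, let $Y^{(t)}$ keep those entries of $Y$ whose frequency divided by $h$ rounds to $t$. Ties are rounded toward zero. The maps $Y\mapsto Y^{(t)}$ are mutually orthogonal projections for $\langle\cdot,\cdot\rangle_\sigma$, and they sum to the identity. They commute with conjugation by $U$, and $(Y^{(t)})^\dg=(Y^\dg)^{(-t)}$. Each $\delta_{ij}^{(t)}$ is traceless, and it vanishes unless $|t|\le2W/h$.

Put $K^{(t)}_{(i,i'),(j,j')}:=\langle\delta_{ij}^{(t)},\delta_{i'j'}\rangle_\sigma$. The properties above show that $\sum_tK^{(t)}=K$, that $K^{(t)}$ is symmetric, and that $K^{(-t)}$ is its complex conjugate. Since $\|\delta_{ij}\|_\sigma^2$ is an entry of $K$, we also have
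\begin{equation}\label{eq:entrysum}
\sum_t\big|K^{(t)}_{(i,i'),(j,j')}\big|\le\|\delta_{ij}\|_\sigma\|\delta_{i'j'}\|_\sigma\le\theta .
\end{equation}

\textbf{Step 2}: confining the accumulated frequency. Introduce a counter $s\in\{1,\ldots,R\}$ and the Hermitian matrix
\[
T_{(s,i,i'),(s',j,j')}:=K^{(s'-s)}_{(i,i'),(j,j')},\qquad\Lambda:=\|T\|.
\]
We show that $\Lambda$ is almost as large as $\theta$. Choose a real unit vector $w$ with $|w^TKw|=\theta$. By~\eqref{eq:entrysum}, $\sum_t|w^TK^{(t)}w|\le k^2\theta$. Let $\phi$ be the unit vector proportional to $\sin(\pi s/(R+1))$ on $\{1,\ldots,R\}$, extended by zero to the integers. Its distance from its translate by one is $2\sin(\pi/(2R+2))\le\pi/R$. Hence
\[
0\le1-\sum_s\phi_s\phi_{s+t}=\frac12\sum_s(\phi_s-\phi_{s+t})^2\le\frac{\pi^2t^2}{2R^2}.
\]
Evaluating the quadratic form of $T$ at $\phi\ox w$ gives
\[
\Lambda\ge\theta\Big(1-\frac{2\pi^2k^2W^2}{R^2h^2}\Big)\ge\theta\Big(1-\frac\eps8\Big).
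\]
Therefore
\begin{equation}\label{eq:kappa}
\kappa:=n\Lambda e^{-h/4}\ge(1+\eps)(1-\eps/8)^2\ge1+\eps/2 .
\end{equation}

\textbf{Step 3}: multiplying along paths. For indices $\mu=(s,i)$ and $\nu=(s',j)$, define
\[
A_{\mu\nu}:=\sigma^{-1/2}\big(\delta_{ij}^{(s'-s)}\big)^\dg\sigma^{-1/2},\qquad
A^{[m]}_{\mu\nu}:=\sum_{\mu_1,\ldots,\mu_{m-1}}A_{\mu\mu_1}\ox A_{\mu_1\mu_2}\ox\cdots\ox A_{\mu_{m-1}\nu}.
\]
Each index takes $Rk$ values. The following estimates hold for every length $m$, and so they apply to every part of a long path.

\begin{lemma}\label{lem:moments}
Let $X=A^{[m]}_{(s,i),(s',j)}$. For all labels $a,b$,
\begin{equation}\label{eq:first}
\tr\rho^{[m]}_{ab}X=\sum_{i',j'}\xi_{i'}(a)\xi_{j'}(b)\,(T^m)_{(s,i,i'),(s',j,j')},
\end{equation}
which has modulus at most $\Xi^2\Lambda^m$. Moreover,
\begin{equation}\label{eq:second}
\max\big\{\tr\rho^{[m]}_{ab}X^\dg X,\ \tr\rho^{[m]}_{ab}XX^\dg\big\}\le(1+\Xi^4)\,e^{Rh/2}\big(\Lambda e^{h/4}\big)^m .
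\end{equation}
\end{lemma}

\begin{proof}
We have $\tr A_{\mu\nu}\sigma=0$ and $\tr A_{(s,i),(s',j)}\delta_{i'j'}=T_{(s,i,i'),(s',j,j')}$. Lemma~\ref{lem:pathstate} then gives~\eqref{eq:first}.

For~\eqref{eq:second}, write $\tau=\sigma^{\ox m}$ and $X=\tau^{-1/2}Y^\dg\tau^{-1/2}$, where
\[
Y=\sum\delta_{i_0i_1}^{(s_1-s_0)}\ox\cdots\ox\delta_{i_{m-1}i_m}^{(s_m-s_{m-1})}.
\]
The sum runs over the interior indices, with $(s_0,i_0)=(s,i)$ and $(s_m,i_m)=(s',j)$. Terms with different counter sequences are orthogonal. Thus
\[
\|Y\|_\tau^2=(T^m)_{(s,i,i),(s',j,j)}\le\Lambda^m .
\]
In the product eigenbasis of $\tau$, with eigenvalues $t_\alpha$, the left side equals $\sum_{\alpha,\beta}\sqrt{t_\alpha t_\beta}\,|X_{\alpha\beta}|^2$. Frequencies add under tensor products, and the counter increments sum to $s'-s$. So $X_{\alpha\beta}\ne0$ implies $|\log(t_\alpha/t_\beta)|\le Rh+mh/2$. For these entries,
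\[
\max\{t_\alpha,t_\beta\}\le e^{Rh/2+mh/4}\sqrt{t_\alpha t_\beta}.
\]
This bounds both $\tr\tau X^\dg X$ and $\tr\tau XX^\dg$. The inequality in Lemma~\ref{lem:pathstate} finishes the proof.
\end{proof}

Since $T$ is Hermitian, $\|T^L\|=\Lambda^L$. Fix an entry $(s,i,i'),(s',j,j')$ of $T^L$ with modulus at least $\Lambda^L/(Rk^2)$. Fix also two vertices $u\ne v$. For a self-avoiding path $\gamma$ from $u$ to $v$ with $L$ edges, let $O_\gamma$ be $A^{[L]}_{(s,i),(s',j)}$ acting on the edges of $\gamma$ in order. It is conjugated by $U$ on each edge that $\gamma$ traverses from the larger to the smaller vertex. Our estimator of $f(x):=\xi_{i'}(x_u)\xi_{j'}(x_v)$ is
\[
O:=\sum_\gamma O_\gamma .
\]
It need not be Hermitian, because it is used only in~\eqref{eq:pgm}.

\subsection{Proof of the achievability bound: Theorem~\ref{thm:achieve}}

\begin{proof}[Proof of Theorem~\ref{thm:achieve}]
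There are $N=(n-2)(n-3)\cdots(n-L)$ paths in the sum. By~\eqref{eq:first},
\begin{equation}\label{eq:signal}
|\tr O\,\omega[f]|\ge\frac{N\Lambda^L}{Rk^2}.
\end{equation}

To bound $V_{\bar\omega}(O)$, take two paths $\gamma,\gamma'$. Their common vertices and edges form $c$ disjoint subpaths, which may be single vertices. We call these the common pieces, and let $m$ be their total number of edges. If $\gamma=\gamma'$, then $c=1$ and $m=L$. Otherwise $c\ge2$, and $u$ and $v$ lie in different pieces. Each of the two paths has $c-1$ private pieces between its common pieces.

Condition on the labels at the ends of all pieces. An interior vertex of a piece belongs to no other piece. After averaging the other labels, the state on $\gamma\cup\gamma'$ is therefore a tensor product of path states, one for each piece that has an edge. Expand $O_\gamma$ and $O_{\gamma'}$ over the indices at the junctions between pieces. This gives at most $(Rk)^{4c}$ terms, each of which factorizes over the pieces.

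A private piece is bounded by~\eqref{eq:first}. On a common piece, use
\[
|\tr\rho X^\dg X'|^2\le(\tr\rho X^\dg X)(\tr\rho X'^\dg X')
\]
and apply~\eqref{eq:second} to each factor in the direction of its own path. The private pieces have $2L-2m$ edges in total. With $c_1:=(Rk)^4\,\Xi^4(1+\Xi^4)e^{Rh/2}$, we obtain
\begin{equation}\label{eq:pair}
|\tr\bar\omega\,O_\gamma^\dg O_{\gamma'}|\le c_1^c\,\Lambda^{2L-2m}(\Lambda e^{h/4})^m=c_1^c\,\Lambda^{2L}(n/\kappa)^m .
\end{equation}
The same argument applies to $O_\gamma O_{\gamma'}^\dg$.

Given $\gamma$, $m$ and $c\ge2$, the number of choices of $\gamma'$ is at most
\begin{equation}\label{eq:count}
(m+1)(2L^3)^{c-2}\,n^{L+1-m-c}.
\end{equation}
Indeed, there are at most $m+1$ lengths for the piece containing $u$. Each of the $c-2$ inner pieces is specified by its length, its positions in the two paths, and its direction. The length of the piece containing $v$ is then determined. Finally, $\gamma'$ has $L+1-m-c$ vertices outside $\gamma$.

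Combining~\eqref{eq:pair} and~\eqref{eq:count} gives
\[
V_{\bar\omega}(O)\le Nn^{L-1}\Lambda^{2L}\bigg[c_1n\kappa^{-L}+c_1^2\sum_{m\ge0}\frac{m+1}{\kappa^{m}}\sum_{c\ge2}\Big(\frac{2c_1L^3}{n}\Big)^{c-2}\bigg].
\]
By~\eqref{eq:parameters} and~\eqref{eq:kappa}, $n\kappa^{-L}\le1$ and the sum over $m$ is at most $9/\eps^2$. For large $n$, the sum over $c$ is at most $2$ and $N\ge n^{L-1}/2$. Equations~\eqref{eq:pgm} and~\eqref{eq:signal} now yield
\begin{equation}\label{eq:correlation}
\EE f(x)f(\hat x)\ge\frac{\eps^2}{38\,c_1^2R^2k^4}.
\end{equation}

This holds for every pair $u\ne v$ with the same measurement. Put $f_{uv}^{ij}(x):=\xi_i(x_u)\xi_j(x_v)$. Bounding the Hilbert--Schmidt norm from below by the trace, we get
\[
\EE q^2\ge\frac1k\,\EE\Big(\frac1n\sum_u\xi(x_u)\cdot\xi(\hat x_u)\Big)^2
=\frac1{kn^2}\sum_{u,v,i,j}\EE f_{uv}^{ij}(x)f_{uv}^{ij}(\hat x).
\]
Every term is nonnegative by~\eqref{eq:pgm}. Hence $\EE q^2\ge\eps^2/(76c_1^2R^2k^5)$. We have $R=O(\eps^{-3/2})$ and $Rh=O(\eps^{-1/2})$, which gives the first claim. If $W=0$, then $R=1$, which gives the second.
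\end{proof}

\subsection{Proof of the one-shot bound: Theorem~\ref{thm:oneshot}}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Let $\delta^F$ be the tensor product with $\delta$ on $F$ and $\sigma$ on the other edges. Expanding $\omega_x$ and averaging the signs gives
\begin{equation}\label{eq:expansion}
\omega[x_S]=\sum_{\partial F=S}\delta^F .
\end{equation}
For the reference state $\sigma^{\ox E}$, the operators $\delta^F$ are orthogonal and have squared norms $\theta^{|F|}$. Since $|\EE yx_S|\le\|\omega[x_S]\|_1$, Lemma~\ref{lem:cs} proves~\eqref{eq:oneshot}.

Now suppose that the measurement is $m$-separable. Refine it to a POVM with nonzero product elements $M_z=\bigotimes_BM_{z,B}$, where $B$ runs over the blocks. For $F\subseteq B$, let $\delta_B^F$ be the corresponding product on $B$, and put $\sigma_B=\sigma^{\ox B}$. Define Hermitian operators $\Gamma_F$ and $H_B(F,F')$ by
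\[
\sigma_B\Gamma_F+\Gamma_F\sigma_B=2\delta_B^F,\qquad
H_B(F,F'):=\tfrac12(\Gamma_F\sigma_B\Gamma_{F'}+\Gamma_{F'}\sigma_B\Gamma_F).
\]
The operator $\Gamma_{F'}$ acts as the identity outside $F'$. So $\tr H_B(F,F')=\tr\delta_B^F\Gamma_{F'}$ vanishes if $F\not\subseteq F'$. By symmetry it vanishes whenever $F\ne F'$. On the diagonal it equals $\chi_{|F|}\le\theta_m^{|F|}$, with $\chi_0=1$.

Take real numbers $a_F$, and put $\Gamma=\sum_Fa_F\Gamma_F$. For $M\ge0$, the Cauchy--Schwarz step of Braunstein and Caves~\cite{BC} gives
\[
\Big(\sum_Fa_F\tr M\delta_B^F\Big)^2=(\operatorname{Re}\tr M\Gamma\sigma_B)^2\le(\tr M\sigma_B)(\tr M\Gamma\sigma_B\Gamma).
\]
This is an inequality between real positive semidefinite matrices indexed by the subsets of $B$:
\[
\bigg(\frac{(\tr M_{z,B}\delta_B^F)(\tr M_{z,B}\delta_B^{F'})}{\tr M_{z,B}\sigma_B}\bigg)_{F,F'}
\le\Big(\tr M_{z,B}H_B(F,F')\Big)_{F,F'} .
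\]
Such inequalities are preserved by tensor products. Take the product over the blocks, and evaluate it at the indicator vector of $\{F\subseteq E:\partial F=S\}$. By~\eqref{eq:expansion},
\[
\frac{(\tr M_z\omega[x_S])^2}{\tr M_z\sigma^{\ox E}}
\le\sum_{\partial F=\partial F'=S}\tr\Big[M_z\bigotimes_BH_B(F\cap B,F'\cap B)\Big].
\]
The right side is linear in $M_z$. Summing over $z$ replaces $M_z$ by the identity, and leaves at most $\sum_{\partial F=S}\theta_m^{|F|}$. The denominators on the left sum to one. By the Cauchy--Schwarz inequality, the sum of the left sides is therefore at least $(\sum_z|\tr M_z\omega[x_S]|)^2\ge(\EE yx_S)^2$.
\end{proof}

\subsection{Proof of the thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Achievability in part~1 follows from Theorem~\ref{thm:achieve}. For part~2, solve $\sigma\Gamma+\Gamma\sigma=2\delta$ and measure every edge in an eigenbasis $\{\ket y\}$ of $\Gamma$, with eigenvalues $g_y$. Then $\langle y|\delta\ket y=g_y\langle y|\sigma\ket y$. The outcomes form a commuting model whose parameter~\eqref{eq:theta} is $\tr\sigma\Gamma^2=\theta_1$. Apply Theorem~\ref{thm:achieve} to this model. Its pretty good measurement is classical processing of the outcomes.

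For the converse statements, let $t$ be $\theta$ or $\theta_m$, and suppose that $dt\le1$. Apply Theorem~\ref{thm:oneshot} with $S=\{u,v\}$ and $y=\hat x_u\hat x_v$. An edge set $F$ is contained in $G$ with probability $(d/n)^{|F|}$. By Jensen's inequality,
\[
\EE q^2\le\frac1n+\sqrt{Z_n},\qquad Z_n:=\sum_{\partial F=\{1,2\}}n^{-|F|},
\]
where $F$ runs over edge sets of the complete graph. Let $s_1,\ldots,s_n$ be independent uniform signs with average $\bar s$. Then
\[
Z_n=\EE\Big[s_1s_2\prod_{u<v}\Big(1+\frac{s_us_v}n\Big)\Big]\le\EE\big[\bar s^2e^{n\bar s^2/2}\big].
\]
Here we replaced $s_1s_2$ by its average over pairs, which is at most $\bar s^2$, and used $1+a\le e^a$.

The rate function $I$ of $\bar s$ satisfies $I(a)\ge a^2/2+a^4/12$. We have $\Pr(\bar s=a)\le e^{-nI(a)}$, and Stirling's formula gives an additional factor $O(n^{-1/2})$ for $|a|\le1/2$. Summing over the possible values of $a$,
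\[
Z_n\le O(n^{-1/2})\sum_aa^2e^{-na^4/12}+(n+1)e^{-n/192}=O(n^{-1/4}).
\]
This proves both converse statements.

For part~3, the inequality of arithmetic and geometric means gives $\chi_j\le\theta^j$. If the states commute, this is an equality. Otherwise $\delta_{\alpha\beta}\ne0$ for some $\lambda_\alpha\ne\lambda_\beta$, and the term of~\eqref{eq:thetam} that repeats this pair makes the inequality strict for every $j$.

On a single edge, the pretty good measurement has correlation $\theta$ with the product of the labels, by~\eqref{eq:pgm}. It is trivially $1$-separable, so Theorem~\ref{thm:oneshot} gives $\theta^2\le\theta_1$. Finally, two distinct pure states can be represented by the vectors $\sqrt{\lambda_0}\ket0\pm\sqrt{\lambda_1}\ket1$. Then $\theta=2\sqrt{\lambda_0\lambda_1}$ and $\theta_1=4\lambda_0\lambda_1=1-\tr\rho_+\rho_-$. For equal pure states all three quantities vanish.
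\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
Recording the orientation gives the balanced model $\rho_{ab}=\frac12\varrho(a-b)\oplus\frac12\varrho(b-a)$, where $U$ exchanges the summands. Direct calculation gives
\[
\langle\rho_{ab}-\sigma,\rho_{a'b'}-\sigma\rangle_\sigma=\frac{2z^2}{\sqrt{\lambda_0\lambda_1}}\cos\big((a-a')-(b-b')\big).
\]
The matrix $K$ represents this kernel in the orthonormal functions $\xi_i(a)\xi_{i'}(a')$. Its nonzero eigenfunctions are $e^{\pm\mathrm i(a-a')}$, and $\theta=z^2/\sqrt{\lambda_0\lambda_1}\le1/2$. Theorem~\ref{thm:achieve} gives achievability.

For the converse, absorb the graph and let $g=e^{\mathrm i(x_1-x_2)}$. Expanding $q^2$ gives $\EE q^2\le4/n+4\|\omega[g]\|_1$. Let $\varphi_u$ be independent uniform angles, and put $\bar s=\frac1n\sum_ue^{\mathrm i\varphi_u}$. Lemma~\ref{lem:cs} with the product reference state gives, as above,
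\[
\|\omega[g]\|_1^2\le\EE\Big[\cos(\varphi_1-\varphi_2)\prod_{u<v}\Big(1+\frac{2d\theta}n\cos(\varphi_u-\varphi_v)\Big)\Big]
\le\EE\big[|\bar s|^2e^{d\theta n|\bar s|^2}\big].
\]
The inequality $\EE e^{a\cos\varphi}\le e^{a^2/4}$, integrated against a planar Gaussian, shows that $\EE e^{tn|\bar s|^2}\le1/(1-t)$ for $0\le t<1$. If $d\theta<1$, choosing $d\theta<t<1$ shows that the right side is $O(1/n)$.
\end{proof}

\subsection{Proof of the error exponent}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
\emph{Lower bound on the error.} Choose labels $a\ne a'$ that attain $C$. Fix $0<t<e^{-C}$, or $t=0$ if $C=\infty$. Consider a vertex with $N$ potential neighbors, whose labels are independent and revealed. Its edges amount to $J$ copies of the state $\tau$ of its label, where $J$ is binomial with parameters $N$ and $d/n$. By (A), there is $c>0$ such that the error in deciding between $a$ and $a'$ is at least
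\begin{equation}\label{eq:star}
c\,\EE t^J=c\big(1-(1-t)d/n\big)^N ,
\end{equation}
with the convention $0^0=1$.

To apply this to the pair $\{1,2\}$, reveal all labels except $x_1$. Restrict to the event that $x_2=a$, that $x_1\in\{a,a'\}$, and that the edge $\{1,2\}$ is absent. This event has probability bounded away from zero. Hence~\eqref{eq:star} with $N=n-2$ gives $P_n^*\ge e^{-(1-t+o(1))d}$.

\emph{Upper bound on the error.} Suppose that some test of the event $x_1=x_2$ has error $e$. Apply~\eqref{eq:pgm} to the $\pm1$-valued indicator of this event, with $O$ the difference of the two POVM elements. It shows that the pretty good measurement misjudges this pair with probability at most $2e$. By symmetry, it suffices to construct such a test. Fix $t>e^{-C}$. By (B) and continuity, there are $\zeta>0$, a constant $c'$, and POVMs $M^{(j)}$ such that
\begin{equation}\label{eq:robust}
\sum_a\tr(\tau_a+\zeta\id)^{\ox j}(\id-M_a^{(j)})\le c't^j\qquad\text{for all }j\ge0.
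\end{equation}

First measure every edge within $\{3,\ldots,n\}$ by a fixed informationally complete POVM. Let $y$ maximize the likelihood among the labelings of these vertices whose empirical distribution is within a fixed $\eta>0$ of $p$. The true labeling is a candidate except with probability $e^{-\Omega(n)}$. Suppose that another candidate assigns a different state to at least $\eta n^2$ pairs. By the classical Bhattacharyya bound, it is at least as likely as the truth with probability at most $(1-c''d/n)^{\eta n^2}$, for a constant $c''>0$. There are at most $r^n$ candidates, and $d\to\infty$. So, except with probability $e^{-\Omega(n)}$, the joint empirical distribution $\pi$ of $(x,y)$ has both marginals within $\eta$ of $p$ and satisfies
\[
\sum_{\rho_{ab}\ne\rho_{a'b'}}\pi_{aa'}\pi_{bb'}\le3\eta .
\]

Consider these conditions at $\eta=0$. If $\pi_{a_1a'}$ and $\pi_{a_2a'}$ are both positive, then $\rho_{a_1b}=\rho_{a_2b}$ for all $b$, and so $a_1=a_2$. Thus $\pi$ is supported on the graph of a permutation $g$ that preserves the prior and the edge states. By compactness, for small enough $\eta$ there is still a permutation $g$, depending on $\pi$, with
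\[
\bigoplus_{b'}\sum_b\pi_{bb'}\rho_{ab}\le\tau_{g(a)}+\zeta\id\qquad\text{for all }a.
\]

Now list the edges from vertex $1$ to $\{3,\ldots,n\}$ in random order, each with the estimated label of its other end. Given $x$ and $y$, the subnormalized state of the lists of length $j$ is at most
\[
\frac{d^j}{j!}\Big(1-\frac dn\Big)^{n-2-j}\big(\tau_{g(x_1)}+\zeta\id\big)^{\ox j}.
\]
This follows by enlarging the sum over distinct neighbors to a sum over all $j$-tuples. Measure the list with $M^{(j)}$. Summing~\eqref{eq:robust} over $j$, the outcome differs from $g(x_1)$ with probability at most $e^{-(1-t+o(1))d}$. Do the same at vertex $2$, which uses different edges, and compare the two outcomes. The failure probability of the first stage is negligible because $d=o(n)$. Letting $t\to e^{-C}$ in both bounds proves~\eqref{eq:exponent}.

\emph{Exact recovery.} With high probability all label classes have linear size, and then a wrong partition misjudges $\Omega(n)$ pairs. By Markov's inequality, the optimal failure probability is $O(nP_n^*)+o(1)$. This tends to zero if $d_0(1-e^{-C})>1$.

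Suppose instead that $d_0(1-e^{-C})<1$. Let $V_0$ consist of the first $\lfloor n/\log^2n\rfloor$ vertices, and let $V_1$ consist of those members of $V_0$ with no neighbor in $V_0$. With high probability $|V_1|\ge|V_0|/2$. Condition on the graph inside $V_0$ and reveal all labels outside $V_1$. Fix a small $\eta>0$. With high probability, each label $b$ occurs outside $V_0$ at least once and at most $(1+\eta)p_bn$ times. The correct partition then determines every label in $V_1$, and these labels pose conditionally independent discrimination problems.

A sample of $N=\lceil(1+2\eta)n\rceil$ independent labels contains at least $(1+\eta)p_bn$ copies of each $b$, except with probability $e^{-\Omega(n)}$. Surplus potential neighbors can be discarded. So the error in each problem is at least the right side of~\eqref{eq:star}, up to a constant factor, minus $e^{-\Omega(n)}$. For $t$ close to $e^{-C}$ and small $\eta$, this is at least $n^{-1+\eta}$. By (C), the success probability is at most $(1-n^{-1+\eta})^{|V_0|/2}+o(1)$, which tends to zero.
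\end{proof}

\section{Discussion}\label{sec:discussion}

Two different quantities govern discrimination on a random graph. The multiple Chernoff distance describes the error when each vertex has many edges. In the two-label model, the parameter $\theta$ decides whether anything can be learned at bounded degree. The pretty good measurement attains both limits.

Noncommutativity can also change the order of the transition. For commuting states, Theorem~\ref{thm:achieve} shows that $Q_n$ is at least of order $\eps^2$ when $d\theta=1+\eps$. The much smaller bound that it gives for noncommuting states has the correct form when the states are pure.

\begin{proposition}\label{prop:order}
In the two-label model, let $\rho_\pm$ be distinct nonorthogonal pure states. There are constants $c_-,c_+,\eps_0>0$ such that, for $0<\eps<\eps_0$ and $d=(1+\eps)/\theta$,
\[
e^{-c_+/\sqrt\eps}\le\liminf_{n\to\infty}Q_n\le\limsup_{n\to\infty}Q_n\le e^{-c_-/\sqrt\eps}.
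\]
\end{proposition}

The proof is in the Appendix. We expect the same behavior for all noncommuting states, but we have not proved the upper bound for mixed states.

Three further questions remain. Our achievability bound concerns the expected squared overlap, and we have not shown that the overlap is bounded below with probability tending to one. Next, Theorem~\ref{thm:oneshot} is not useful on graphs with many short cycles, or on trees with revealed leaves, so the thresholds there need another argument. Finally, the classical threshold is attained in polynomial time~\cite{Mas,MNS2}. We do not know whether a polynomial-size quantum circuit attains the quantum threshold. For noncommuting states, Theorem~\ref{thm:main} shows that its measurement could not be separable across blocks whose size stays bounded as $d\theta\downarrow1$.

\appendix
\section{Proof of Proposition~\ref{prop:order}}

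\begin{proof}
The lower bound is Theorem~\ref{thm:achieve}. For the upper bound, write the two vectors as $\sqrt{\lambda_0}\ket0\pm\sqrt{\lambda_1}\ket1$, with $\lambda_0>\lambda_1>0$. Then $\omega_x$ is the projector onto
\[
\sum_{A\subseteq E}\sqrt{P(A)}\,x_{\partial A}\ket A,\qquad P(A):=\lambda_1^{|A|}\lambda_0^{|E|-|A|},
\]
where $E$ is the edge set of $G$. Put $\ell=\lfloor1/\eps\rfloor$, $w=\log(\lambda_0/\lambda_1)$, $H=a\sqrt\ell$ and $b=e^{-H/4}$. By the central limit theorem we can fix $a>0$ so that, for all small $\eps$, a sum of $\ell$ independent uniform $\pm w$ variables lies in $[-H,H]$ with probability at most $z:=e^{-2}/2$.

A trail is a walk without repeated edges. Call a trail $\gamma$ with $\ell$ edges \emph{bad for} $A$ if $P(A\triangle\gamma)>e^HP(A)$. For $A$ drawn from $P$, this has probability at most
\[
e^{-H/2}\sum_A\sqrt{P(A)P(A\triangle\gamma)}=b^2\theta^\ell .
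\]
The expected number of trails with $\ell$ edges is at most $nd^\ell$, and $(d\theta)^\ell\le e$. Call $A$ \emph{good} if it has at most $bn$ bad trails, and let $\Pi$ project onto the good sets. By Markov's inequality, $\EE\tr\omega_x(\id-\Pi)\le eb$. Replacing $\omega_x$ by $\Pi\omega_x\Pi$ therefore changes $\EE q^2$ by at most $2\sqrt{eb}$.

For a vertex set $S$, put $Y_S=\Pi\omega[x_S]\Pi$. Lemma~\ref{lem:cs} gives
\begin{equation}\label{eq:truncated}
\|Y_S\|_1^2\le\sum_{\partial F=S}\ \sum_{A:\ A,\,A\triangle F\text{ good}}\sqrt{P(A)P(A\triangle F)}.
\end{equation}
This is zero if $s:=|S|$ is odd. Otherwise, fix for each $F$ a decomposition into edge-disjoint cycles and $s/2$ paths that pair up $S$. From each path or cycle with $j$ edges, cut $\lfloor j/\ell\rfloor$ edge-disjoint trails with $\ell$ edges. Let $J$ be the total number of these trails.

The numbers $\theta^{-|F|}\sqrt{P(A)P(A\triangle F)}$ form a probability distribution on $A$, under which $A\cap F$ is uniform. The $J$ variables $\log(P(A\triangle\gamma)/P(A))$ are then independent sums of $\ell$ uniform $\pm w$ variables. If one of them lies outside $[-H,H]$, its trail is bad for $A$ or for $A\triangle F$. So if both sets are good, the number $J'$ of such variables is at most $2bn$. The inner sum in~\eqref{eq:truncated} is thus at most
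\[
\theta^{|F|}z^{-2bn}\,\EE z^{J'}\le\theta^{|F|}z^{-2bn}(2z)^J\le\theta^{|F|}e^{6bn-2J}.
\]

Average over $G$. Apart from the common factor $e^{6bn}$, a path or cycle with $j$ edges has weight
\[
\Big(\frac{1+\eps}n\Big)^je^{-2\lfloor j/\ell\rfloor}\le e^2n^{-j}e^{-j/\ell}.
\]
The paths between two given vertices have total weight at most $e^2\ell/n$. All cycles together have weight at most $e^2\ell$, so all sets of cycles have weight at most $\exp(e^2\ell)$. There are at most $s^{s/2}$ pairings of $S$. Hence, with a constant $c_\ell$ independent of $n$,
\[
\EE_G\|Y_S\|_1\le c_\ell\,e^{3bn}(e^2\ell s/n)^{s/4}.
\]

Take any measurement, and let $\EE'$ denote integration when the states are $\Pi\omega_x\Pi$. Write $\bar q=\frac1n\sum_ux_u\hat x_u$ and $t=\pm b^{3/4}$. For small $\eps$ we have $|t|\le1/2$, and so
\[
e^{-nt^2}\,\EE'e^{nt\bar q}\le\EE'\prod_u(1+tx_u\hat x_u)\le\sum_S|t|^{|S|}\,\EE_G\|Y_S\|_1
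\le c_\ell(n+1)\,e^{3bn+3\ell^{1/3}bn}.
\]
The last step uses $\binom ns\le(en/s)^s$, followed by $(y/s)^s\le e^{y/e}$ with $y=e^2\ell^{1/3}bn$. By Markov's inequality, the event $|\bar q|>8\ell^{1/3}b^{1/4}$ has vanishing measure, uniformly over measurements. We conclude that
\[
\limsup_{n\to\infty}Q_n\le64\,\ell^{2/3}b^{1/2}+2\sqrt{eb}.
\]
Since $b=e^{-a\sqrt\ell/4}$, this is at most $e^{-c_-/\sqrt\eps}$ for small $\eps$.
\end{proof}

\end{document}
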